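\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\ep}{\varepsilon}
\newcommand{\MA}{\mathcal A}\newcommand{\MB}{\mathcal B}
\newcommand{\MC}{\mathcal C}\newcommand{\MF}{\mathcal F}
\newcommand{\MJ}{\mathcal J}\newcommand{\ML}{\mathcal L}
\newcommand{\MP}{\mathcal P}\newcommand{\MT}{\mathcal T}
\newcommand{\MX}{\mathcal X}\newcommand{\MZ}{\mathcal Z}
\newcommand{\Fq}{\mathbb F_q}\newcommand{\E}{\mathbb E}
\newcommand{\Cand}{\texttt{Candidates}}
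\newcommand{\Learn}{\texttt{CellLearn}}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\bx}{box}\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\wt}{wt}\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Pts}{Points}\DeclareMathOperator{\Cos}{Cosets}

\title{Proper PAC learning with approximate differential privacy\\ can be exponentially harder than improper learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential separation between proper and improper PAC learning under approximate differential privacy. For every power of two $d\ge4$ we construct a finite class, of VC dimension $2$ and Littlestone dimension at most $d$, that can be learned privately from $\tilde O(\log^3 d)$ samples, while every private proper learner needs $\Omega(d)$ samples. This answers a question of Ghazi, Golowich, Kumar and Manurangsi (STOC 2021), who showed that the same classes are learnable in the two models and asked whether the sample complexities can differ asymptotically. The lower bound also holds for sanitization, although the class has dual VC dimension $2$. Private query release can therefore be exponentially harder than private learning even when both VC dimensions are constant. The class is a lattice built from finite groups without short coset cycles, and the learner outputs large unions of concepts indexed by cosets.
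\end{abstract}

\section{Introduction}

A PAC learner for a class $\MF$ is \emph{proper} if its output always belongs to $\MF$, and \emph{improper} if it may output any classifier. Without privacy, the distinction does not affect the order of the sample complexity at constant accuracy, since empirical risk minimization is proper and optimal. Under differential privacy \cite{DMNS06,KLNRS08} it can matter a great deal. With pure privacy, point functions on a domain $\MX$ can be learned improperly from a constant number of samples, but a proper learner needs $\Omega(\log|\MX|)$ \cite{BBKN14}.

For approximate privacy, the known results have pointed the other way. The gap for point functions shrinks to a factor of $O(\log(1/\delta))$ \cite{BNS16}. The $\Omega(\log^*|\MX|)$ lower bound for properly learning thresholds \cite{BNSV15} turned out to hold for improper learners too \cite{ALMM19}. Finite Littlestone dimension characterizes improper private learnability \cite{ALMM19,BLM20}, and Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21} showed that it characterizes proper private learnability as well. They did so by making their improper learner proper at no asymptotic cost. They asked whether properness ever has such a cost \cite[Section 7, item 3]{GGKM21}.

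\subsection{Results}

We show that the cost can be exponential.

\begin{theorem}[Proper versus improper learning; informal version of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:main}
For every power of two $d\ge4$ there is a finite class $\MF_d$, of VC dimension $2$, dual VC dimension $2$ and Littlestone dimension at most $d$, with the following properties.
\begin{enumerate}
\item $\MF_d$ has an $(\ep,\delta)$-differentially private learner with error $\alpha$ whose sample complexity is
\[
O\left(\frac{\log d\cdot\log\log d}{\ep\alpha}\left(\log d\cdot\log\frac d\alpha+\log\frac1{\ep\delta}\right)\right).
\]
\item Every proper learner for $\MF_d$ that has error $1/4$, uses $n$ samples and is $(\ep,\frac1{32n})$-differentially private has $n>d/(4\ep)$.
\end{enumerate}
\end{theorem}

For constant $\ep,\alpha$ and $\delta=d^{-2}$, the two bounds are $O(\log^3d\log\log d)$ and $\Omega(d)$. Thus a class that is privately learnable from $n$ samples may need $2^{n^{1/3-o(1)}}$ samples to be learned privately and properly. In particular, no general conversion of improper private learners into proper ones has polynomial, or even quasipolynomial, overhead.

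The lower bound is not sensitive to the exact meaning of ``proper''. It holds for every learner whose output is a Boolean function of at most $2^d$ members of $\MF_d$, such as a majority vote.

Interest in proper private learning comes partly from its connection to \emph{sanitization}, the task of privately estimating the empirical errors of all members of a class \cite{BLR08,BoLM20}. The sanitizable classes are exactly the privately learnable ones \cite{GGKM21}. Fingerprinting lower bounds show that sanitization can be much more expensive than learning when the dual VC dimension is large \cite{BUV14}. It is natural to hope that this is the only source of a large gap. It is not.

\begin{corollary}[Learning versus query release; informal version of Corollary \ref{cor:san}]\label{cor:main}
Sanitizing $\MF_d$ to constant accuracy takes $\Omega(d/\ep)$ samples. Hence the sample complexity of sanitization is not bounded by any polynomial in the sample complexity of private learning and the dual VC dimension.
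\end{corollary}

These results concern sample complexity only. Our bound on the size of $\MF_d$ is a tower of height $O(\log d)$, and the learner is not computationally efficient.

\paragraph{Techniques: cells.}
The domain of $\MF_d$ is a lattice of height $d$, and each concept accepts the elements below a given element. When the data lie on a random maximal chain, every accurate concept reveals a member of the chain. Our learner instead outputs the union of the concepts in a \emph{cell}, a large set of lattice elements described by a coset in a finite group. The cosets of this group intersect much as subtrees of a tree do. This allows a few \emph{negative} examples to describe an accurate cell, even when the sample cannot identify any accurate concept in a reproducible way. Section \ref{sec:overview} gives more detail.

\subsection{Related work}

\paragraph{Sample complexity of private learning.}
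For classes of Littlestone dimension $d$, the $\tilde O(d^6)$ bound of \cite{GGKM21} was improved to $\tilde O(d^5)$ by Lyu \cite{Lyu25} and to $O(d\log d)$ by Moran and Yan \cite{MY26}. Dharangutte and Sanyal showed that the VC and Littlestone dimensions do not determine the private sample complexity \cite{DS26a}, and characterized the improper sample complexity by a parameter called the stable radius \cite{DS26b}. By Theorem \ref{thm:main}, no parameter can characterize both the proper and the improper sample complexity, even up to a polynomial.

\paragraph{Lower bounds from chains.}
The closest work is that of Stemmer and Tsfadia \cite{ST26}, who constructed classes of VC dimension $2$ and Littlestone dimension $d$ that need $\Omega(d\log d)$ samples even for improper private learning. They use a lattice in which every join is attained by two elements and every position of a maximal chain can be filled in many ways. Our lattice has the same two properties, and the proof of Lemma \ref{lem:erase} is their erasure argument. They also obtain a hard class of triply exponential size from a finite group. Their constructions transfer the hardness of chains to improper learners. The contribution here is a lattice for which this transfer fails, together with the learner that proves it.

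\paragraph{Acyclic groups.}
Finite groups without short coset cycles were constructed by Otto \cite{Ott12}. Retractions onto subgroups are used to control intersections of cosets in \cite{JS03,ABO22}. We need an explicit bound on the order of such a group, so Section \ref{sec:groups} gives a self-contained construction. It uses iterated sums indexed by rooted trees, as in Butcher's theory of integration methods \cite{But72}. The design of the class was guided by an analogy with the spaces of \cite{AGS12}, which embed coarsely in Hilbert space but are not coarsely amenable.

\paragraph{Interior points and private selection.}
Lemma \ref{lem:interior} is a list version of the common-prefix recursion for the interior point problem \cite{BNSV15,KLMNS20,CLNSS23}. As in \cite{GGKM21}, our learner computes lists of hypotheses on independent blocks of data and then applies the sparse selection algorithm of \cite{GKM20}.

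\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes definitions, and Section \ref{sec:overview} outlines the argument. Section \ref{sec:groups} constructs the groups and Section \ref{sec:class} constructs the class. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:learner} presents the learner. Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $\log^*$ is the iterated logarithm. The symbol $\subset$ allows equality. Two sets \emph{meet} if they have a common element. The ``first'' element of a finite set refers to an ordering fixed in advance.

\subsection{PAC learning and dimensions}
Let $\MX$ be a finite set and $\MF\subset\{-1,1\}^\MX$. For a distribution $P$ on $\MX\times\{-1,1\}$, put $\err_P(f)=\Pr_{(x,y)\sim P}[f(x)\ne y]$. For a dataset $S$, let $\err_S(f)$ be the fraction of its examples that $f$ misclassifies. The distribution $P$ is \emph{realizable} if $\err_P(f)=0$ for some $f\in\MF$. An \emph{$(\alpha,\beta)$-accurate learner} receives $n$ independent examples from any realizable $P$ and, with probability at least $1-\beta$, outputs a hypothesis of error at most $\alpha$.

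The \emph{VC dimension} of $\MF$ is the largest size of a set on which $\MF$ realizes every labeling. The \emph{dual VC dimension} is defined by exchanging the roles of $\MX$ and $\MF$. The \emph{Littlestone dimension} equals the least worst-case number of mistakes of a deterministic online learner on sequences labeled by a member of $\MF$ \cite{Lit88}.

\subsection{Differential privacy and sanitization}
Throughout, $0<\ep\le1$. An algorithm $A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[A(S)\in T]\le e^\ep\Pr[A(S')\in T]+\delta$ for all events $T$ and all datasets $S,S'$ that differ in one entry. If the datasets differ in at most $k$ entries, it follows that
\begin{equation}\label{eq:group}
\Pr[A(S)\in T]\le e^{k\ep}\Pr[A(S')\in T]+ke^{k\ep}\delta.
\end{equation}
An \emph{$(\alpha,\beta)$-accurate sanitizer} for $\MF$ receives any labeled dataset $S$ of size $n$ and outputs $\Est:\MF\to[0,1]$. With probability at least $1-\be�ta$, it must satisfy $|\Est(f)-\err_S(f)|\le\alpha$ for all $f\in\MF$.

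We use one private algorithm from earlier work.

\begin{proposition}[Sparse selection; {\cite[Lemma 36]{GKM20}}, see also {\cite[Section 5.2]{GGKM21}}]\label{prop:select}
Let $\delta,\beta\in(0,1)$. Consider datasets of $m$ entries, each of which is a set of at most $\ell$ elements of some universe. The count of an element is the number of entries containing it. There is an $(\ep,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, outputs an element whose count is within $O\big(\frac1\ep\log\frac{m\ell}{\ep\delta\beta}\big)$ of the largest count.
\end{proposition}

\subsection{Lattices}
A finite \emph{lattice} is a partially ordered set in which any two elements have a join $x\vee y$ and a meet $x\wedge y$. Its least and greatest elements are $\hat0$ and $\hat1$; these are also the empty join and the empty meet. Our lattices have an integer \emph{rank} function with $\rk\hat0=0$ and $\rk x<\rk y$ whenever $x<y$. The \emph{height} is $m=\rk\hat1$. \emph{Atoms} are the elements of rank $1$, and \emph{coatoms} are those of rank $m-1$. A \emph{flag} is a chain $F_0<F_1<\dots<F_m$ with $\rk F_i=i$.

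\section{Proof overview}\label{sec:overview}

\paragraph{Part 1: The class and the lower bound.}
Let $\ML$ be a lattice of height $d$, and let the concept $f_h$ accept $x$ exactly when $x\le h$. Suppose the examples are members of a random flag. An accurate concept accepts some $F_i$ and rejects $F_{i+1}$, and then $F_i=h\wedge F_{i+1}$. If $F_i$ cannot be predicted from the rest of the flag, privacy forbids this unless $F_i$ is well represented in the sample. This forces $\Omega(d)$ samples.

We build $\ML$ by doubling the height $\log d$ times. Each step joins two copies of the previous lattice through a finite group $N$, whose elements form the new middle rank. The group has a subgroup $N_Y$ for every subset $Y$ of an alphabet $\Omega$. Doubling keeps $\log^*|\Omega|$ at $O(\log d)$, which matters because the learner pays for this quantity.

\paragraph{Part 2: The improper learner.}
By sparse selection, it suffices to show that for every realizable $P$ some fixed accurate hypothesis $g^\star$ usually belongs to a list of size $2^{O(\log^2d)}$ computed from a small sample. The hypothesis $g^\star$ may depend on $P$ in any way.

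We first find a rank $c$ and a \emph{window} of accurate concepts of that rank. The window corresponds to a coset $Q$ in the group associated with $c$. Every coset $K$ that meets $Q$ defines a cell, and hence a hypothesis that accepts almost all positive examples. Every negative example $z$ of rank at most $c$ has a coset $M_z$ such that this hypothesis accepts $z$ if and only if $M_z\subset K$.

The sample does not identify $Q$. It does supply a point of $Q$, and the absence of short coset cycles implies that this point leaves only $d+1$ possibilities for each $M_z$. We therefore look for a coset $K$ that meets $Q$, contains few of the $M_z$, and can be described using a few of them. We start with $K=N$ and go through the alphabet in order, deleting letters, except that we keep a letter of $Q$ when its deletion would leave only light pieces. The resulting coset is described by nine negative examples and a stopping time. Any time in a certain interval will do, and $O(\log^*|\Omega|)$ more examples suffice to agree on one.

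\section{Groups without short coset cycles}\label{sec:groups}

Fix a prime power $q$ and a finite nonempty set $\Omega$ of \emph{letters}.

\begin{proposition}\label{prop:group}
There is a finite group $N=N(\Omega)$ with subgroups $N_Y$ for $Y\subset\Omega$, where $N_\emptyset=\{1\}$ and $N_\Omega=N$, that has the following properties. Here and below, a \emph{$Y$-coset} is a set $gN_Y$, and a \emph{coset} is a $Y$-coset for some $Y$.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $N_Y\cap N_Z=N_{Y\cap Z}$, and $|N_{\{\omega\}}|=q$ for every letter $\omega$.
\item Cosets that meet pairwise have a common point.
\item Let $4\le k\le6$, and let $X_1,\dots,X_k$ be a \emph{cycle} of cosets, meaning that $X_i$ meets $X_{i+1}$ for all $i$ modulo $k$. Then $X_{i-1}$ meets $X_{i+1}$ for some $i$.
\item $\log^*|N|\le\log^*(|\Omega|+q)+O(1)$.
\end{enumerate}
\end{proposition}

By (G1), a coset determines its \emph{letter set} $Y$. If a $Y$-coset meets a $Z$-coset, their intersection is a $(Y\cap Z)$-coset, and the first is contained in the second if and only if $Y\subset Z$. We use these facts without comment.

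\begin{defn}[Admissible trees]
A rooted tree whose vertices are labeled by letters is \emph{admissible} if, for every $t\ge1$, each connected subgraph carrying exactly $t$ distinct labels has at most $4^{t-1}$ vertices.
\end{defn}

Adjacent vertices of an admissible tree have different labels. Admissibility does not depend on the root, and it passes to connected subgraphs.

A \emph{state} of an admissible tree assigns a value $x_v\in\Fq$ to each vertex. A \emph{move} is a pair $(\omega,a)\in\Omega\times\Fq$. It performs the update
\[
x_v\ \longleftarrow\ x_v+a\prod_{u\text{ a child of }v}x_u
\]
at every vertex $v$ labeled $\omega$. No child of such a vertex is labeled $\omega$. Hence $(\omega,a)$ followed by $(\omega,a')$ acts as $(\omega,a+a')$, and each move permutes the states.

Take the disjoint union of the state spaces of all admissible trees, one for each isomorphism type. Let $N$ be the permutation group on this set generated by the moves, with products read from left to right. Let $N_Y$ be generated by the moves with letters in $Y$. For a sequence $w$ of moves, or an element $w$ of $N$, write $\tau(w)$ for the value at the root of $\tau$ after $w$ is applied to the zero state.

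\begin{lemma}\label{lem:retract}
An element $g\in N$ is determined by the values $\tau(g)$ for admissible $\tau$. Deleting all moves with letters outside $Y$ defines a homomorphism $r_Y:N\to N_Y$. The value $\tau(r_Y(g))$ is $\tau(g)$ if all labels of $\tau$ lie in $Y$, and is $0$ otherwise.
\end{lemma}
\begin{proof}
If $w$ is applied to an arbitrary state $x$, the final value at $v$ is
\begin{equation}\label{eq:expand}
x_v+\sum_\sigma\sigma(w)\prod_{u\in\partial\sigma}x_u.
\end{equation}
Here $\sigma$ ranges over the connected subgraphs with top vertex $v$, and $\partial\sigma$ consists of the vertices outside $\sigma$ whose parent is in $\sigma$. This follows by induction on the length of $w$. Indeed, substitute \eqref{eq:expand} for each child $u$ in the update rule and expand the product. A term chooses, for each child $u$, either $x_u$ or a subgraph with top vertex $u$. This is a choice of $\sigma$, and the coefficient of the term is the increment of $\sigma(w)$.

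Formula \eqref{eq:expand} proves the first assertion. Deleting the moves outside $Y$ has no effect on a tree with labels in $Y$. In any other tree started from zero, some vertex is never updated, so it and all its ancestors stay zero. This gives the stated values. They depend only on $g$, so $r_Y$ is well defined.
\end{proof}

\begin{lemma}\label{lem:witness}
If $g\notin N_YN_Z$, there is an admissible tree $\tau$ with $\tau(g)\ne0$ whose root label is outside $Z$ and which has a label outside $Y$.
\end{lemma}
\begin{proof}
Suppose there is no such tree, and put $k=r_Y(g)$. By Lemma \ref{lem:retract}, $\tau(g)=\tau(k)$ whenever the root label of $\tau$ is outside $Z$. By \eqref{eq:expand}, $g$ and $k$ then produce the same value at the root of such a tree from every initial state. Take the state obtained by applying $k^{-1}$ to zero. We find that $h=k^{-1}g$ satisfies $\tau(h)=0$ whenever the root label is outside $Z$.

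We claim that $\tau(h)=0$ whenever any vertex $v$ of $\tau$ has its label outside $Z$. Write $\sigma\to\sigma'$ for the tree obtained by making the root of $\sigma$ a child of the root of $\sigma'$. If this tree is admissible, then for every $w$,
\begin{equation}\label{eq:reroot}
(\sigma\to\sigma')(w)+(\sigma'\to\sigma)(w)=\sigma(w)\sigma'(w).
\end{equation}
To see this, recall that the two roots have different labels. A move that updates the root of $\sigma'$ and adds $\Delta$ to $\sigma'(w)$ adds $\sigma(w)\Delta$ to both sides, and the other case is symmetric.

We prove the claim by induction on the size of $\tau$, and then on the depth of $v$. The case where $v$ is the root is known. Otherwise write $\tau=\sigma\to\sigma'$ with $v$ in $\sigma$. Both $\sigma(h)$ and $(\sigma'\to\sigma)(h)$ vanish by induction, so \eqref{eq:reroot} gives $\tau(h)=0$.

The claim and Lemma \ref{lem:retract} give $h=r_Z(h)$. Thus $g=kh\in N_YN_Z$, a contradiction.
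\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:group}]
\emph{(G1).} If $g\in N_Y\cap N_Z$, then $g=r_Y(g)\in r_Y(N_Z)=N_{Y\cap Z}$. The reverse inclusion is clear. The $q$ moves with letter $\omega$ form a group, and they act differently on the one-vertex tree labeled $\omega$.

\emph{(G2).} Consider three cosets. After a translation, $X_1=N_{Y_1}$ and $X_2=N_{Y_2}$. Choose $g_i\in X_i\cap X_3$ for $i=1,2$, so that $g_1^{-1}g_2\in N_{Y_3}$. Applying $r_{Y_1}$ gives $g_1^{-1}r_{Y_1}(g_2)\in N_{Y_3}$. Hence $r_{Y_1}(g_2)$ lies in $X_3$, and it also lies in $N_{Y_1\cap Y_2}$. For more cosets, replace two by their intersection and use induction.

\emph{(G3).} Suppose that $X_{i-1}\cap X_{i+1}=\emptyset$ for all $i$. Let $Y_i$ be the letter set of $X_i$, choose $p_i\in X_i\cap X_{i+1}$, and put $g_i=p_{i-1}^{-1}p_i$. Then $g_1\cdots g_k=1$, and $g_i$ is represented by a sequence $w_i$ of moves with letters in $Y_i$.

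For $1<i<k$, disjointness says that $g_i\notin N_{Y_{i-1}}N_{Y_{i+1}}$. Lemma \ref{lem:witness} gives a tree $\tau_i$ with $\tau_i(g_i)\ne0$, whose root $\rho_i$ has its label outside $Y_{i+1}$, and which has a vertex $v_i$ with label outside $Y_{i-1}$. All labels of $\tau_i$ lie in $Y_i$, by Lemma \ref{lem:retract}. Form a tree $\tau$ by making $\rho_i$ a child of $v_{i+1}$ for $2\le i\le k-2$.

This tree is admissible. Consider a connected subgraph with $t$ labels that is not contained in one $\tau_i$. It has at most $k-2\le4$ pieces, one in each $\tau_i$ that it meets. The piece in $\tau_i$ has its labels in $Y_i$. The subgraph also contains $\rho_{i-1}$ or $v_{i+1}$, and these have labels outside $Y_i$. Each piece therefore has at most $t-1$ labels and at most $4^{t-2}$ vertices.

Call the path from $v_i$ to $\rho_i$ the \emph{spine} of $\tau_i$. Start all spine vertices at $0$. The other vertices of $\tau_i$ form a set closed under taking children in $\tau$, so the moves permute the assignments to this set. Choose their initial values so that they are all $0$ after $w_1\cdots w_{i-1}$. Now run $w_1\cdots w_k$. We show by induction on $i$ that the spine of $\tau_i$ is zero throughout $w_1\cdots w_{i-1}$, and that $\rho_i$ holds a nonzero constant throughout $w_{i+1}$.

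For $i>2$, the vertex $v_i$ does not change during $w_1\cdots w_{i-2}$, because its child $\rho_{i-1}$ is zero. It does not change during $w_{i-1}$, because of its label. The rest of the spine then stays zero too, so $\tau_i$ is in the zero state when $w_i$ begins. During $w_i$, the vertex $\rho_{i-1}$ holds a constant $\lambda\ne0$; put $\lambda=1$ if $i=2$. Its effect is to multiply the spine values of $\tau_i$ by $\lambda$. Thus $\rho_i$ reaches the value $\lambda\tau_i(g_i)\ne0$, and its label ensures that $w_{i+1}$ does not change it.

Consequently $\rho_{k-1}$ starts at zero and ends at a nonzero value. This contradicts $g_1\cdots g_k=1$.

\emph{(G4).} An admissible tree has at most $s=4^{|\Omega|-1}$ vertices, and there are at most $4^t$ rooted trees on $t$ vertices. So $N$ permutes a set of size at most $\sum_{t\le s}(4|\Omega|q)^t\le(8|\Omega|q)^s$.
\end{proof}

\begin{corollary}\label{cor:hull}
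\begin{enumerate}
\item For a point $\eta\in N$ and a coset $X$ there is a set $\lambda(\eta,X)\subset\Omega$ such that $\eta N_Y$ meets $X$ if and only if $\lambda(\eta,X)\subset Y$.
\item If a family of cosets has no common point, there is a least coset that meets all its members. We call it the \emph{hull} of the family.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\eta N_Y$ and $\eta N_Z$ meet $X$, then so does $\eta N_{Y\cap Z}$, by (G2). This proves the first part. In the second, (G2) gives two disjoint members $X,X'$. If $K$ and $K'$ meet every member, then (G3), applied to the cycle $X,K,X',K'$, shows that they meet each other. By (G2), $K\cap K'$ also meets every member. Since $N$ meets every member and is finite, a least such coset exists.
\end{proof}

\section{The class}\label{sec:class}

Fix $d=2^J\ge4$ and $q=16d\cdot2^d$. We define lattices $\ML_j$ of height $2^j$ for $0\le j\le J$, starting with $\ML_0=\{\hat0,\hat1\}$.

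Given $\ML_j$, put $m=2^j$. Take a lower copy $\MA$ and an upper copy $\MB$ of $\ML_j$, and identify the top of $\MA$ with the bottom of $\MB$. Call the shared element $\ast$. The union $\MA\cup\MB$, with $\MA$ below $\MB$, is a lattice with ranks $0,\dots,2m$. Define
\[
\Omega=\{(u,v):u\text{ is a coatom of }\MA,\ v\text{ is an atom of }\MB\},
\]
and for $e\in\MA\cup\MB$ define
\[
\Omega_e=\{(u,v)\in\Omega:e\le u\text{ or }v\le e\}.
\]
Then $\Omega_\ast=\emptyset$. Also $\Omega_a\cap\Omega_{a'}=\Omega_{a\vee a'}$ for $a,a'\in\MA$, and $\Omega_b\cap\Omega_{b'}=\Omega_{b\wedge b'}$ for $b,b'\in\MB$.

\begin{defn}[Doubling]
The elements of $\ML_{j+1}$ are the pairs $(e,X)$, where $e\in\MA\cup\MB$ and $X$ is an $\Omega_e$-coset of $N(\Omega)$. The rank of $(e,X)$ is the rank of $e$, and
\[
(e,X)\le(e',X')\quad\Longleftrightarrow\quad e\le e'\text{ and }X\text{ meets }X'.
\]
\end{defn}

If $(e,X)\le(e',X')$, then $X'\subset X$ when $e,e'\in\MA$, and $X\subset X'$ when $e,e'\in\MB$. It follows that the relation is transitive, and so is a partial order with strictly increasing rank. The elements of ranks $0$ and $2m$ have coset $N$ and are the least and greatest elements. The elements of rank $m$ are the pairs $(\ast,\{\eta\})$; we identify them with the points $\eta\in N$. The two halves of the construction play symmetric roles once the order is reversed.

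\begin{lemma}\label{lem:lattice}
Each $\ML_j$ is a lattice, and it has the following properties.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item Every element lies on a flag. For every flag and every $0<i<2^j$, at least $q$ flags agree with it outside position $i$.
\item There are no elements $x_1,x_2,x_3,y_1,y_2,y_3$ such that $x_i\le y_k$ exactly when $i\ne k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assertions hold for $\ML_0$. Assume them for $\ML_j$.

\emph{Lattice property.} It suffices to show that whenever $x,x'$ are both below $y,y'$, some element lies above $x,x'$ and below $y,y'$. Minimal upper bounds and maximal lower bounds are then unique. Write the four elements as $(e,X),(e',X')$ and $(f,H),(f',H')$. If $f,f'\in\MB$ and $H$ meets $H'$, then $(f\wedge f',H\cap H')$ works by (G2). Symmetrically, if $e,e'\in\MA$ and $X$ meets $X'$, then $(e\vee e',X\cap X')$ works. The first situation occurs if $e$ or $e'$ is in $\MB$, and the second occurs if $f$ or $f'$ is in $\MA$. Otherwise one of them occurs by (G3), applied to the cycle $X,H,X',H'$.

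\emph{(L1).} A flag of $\ML_{j+1}$ is the same as a flag $(e_i)$ of $\MA\cup\MB$ together with a point $\eta\in N$. Its members are $(e_i,\eta N_{\Omega_{e_i}})$. Thus every element lies on a flag, and positions $i\ne m$ can be varied by induction. The letter $\omega=(e_{m-1},e_{m+1})$ belongs to $\Omega_{e_i}$ for all $i\ne m$. Moving $\eta$ within its $\{\omega\}$-coset therefore changes only position $m$.

\emph{(L2).} By (L1), every element of rank at least $2$ is the join of two elements of smaller rank. Hence every element is a join of atoms, and symmetrically a meet of coatoms. In a configuration violating (L2), we may therefore replace each $x_i$ by an atom below it that is not below $y_i$, and then replace each $y_i$ by a suitable coatom. Write $x_i=(a_i,X_i)$ and $y_i=(b_i,H_i)$, with $a_i\in\MA$ and $b_i\in\MB$. Then $X_i$ meets $H_k$ exactly when $i\ne k$.

Apply (G3) to $X_1,H_3,X_2,H_1,X_3,H_2$. Two of the $X_i$ meet, or two of the $H_i$ meet. By symmetry, suppose that $H_1$ meets $H_2$. Then $X_1$ and $X_2$ are disjoint, since otherwise $X_1,X_2,H_1,H_2$ would violate (G3). The cycle $X_1,H_3,X_2,H_1,H_2$ now shows that $H_3$ meets $H_1$ or $H_2$, say $H_1$. The cycle $X_1,H_3,H_1,H_2$ shows that it meets $H_2$ too. So the $H_i$ have a common point.

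Let $\{i,k,l\}=\{1,2,3\}$. By (G2), $H_i\cap H_k$ meets $X_l$, so it is not contained in $H_l$. Hence $\Omega_{b_i}\cap\Omega_{b_k}\not\subset\Omega_{b_l}$. That is, some atom $v_l$ of $\MB$ is below $b_i$ and $b_k$ but not below $b_l$. The elements $v_1,v_2,v_3,b_1,b_2,b_3$ violate (L2) in $\MB$.
\end{proof}

\begin{corollary}\label{cor:two}
In $\ML_j$, the join of any set is the join of at most two of its members. The same holds for meets.
\end{corollary}
\begin{proof}
Take a minimal subset $\{x_1,\dots,x_k\}$ with the given join, and let $y_i$ be the join of its members other than $x_i$. If $k\ge3$, this violates (L2). Meets are symmetric.
\end{proof}

\begin{defn}[The class $\MF_d$]
The domain is $\ML=\ML_J$. For $h\in\ML$, let $f_h(x)=1$ if $x\le h$, and $f_h(x)=-1$ otherwise. Put $\MF_d=\{f_h:h\in\ML\}$.
\end{defn}

\begin{lemma}\label{lem:dims}
The VC dimension and dual VC dimension of $\MF_d$ are $2$, and its Littlestone dimension is at most $d$. Moreover $\log^*|\ML|=O(\log d)$, and $\log^*|\Omega|=O(\log d)$ for every alphabet $\Omega$ in the construction.
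\end{lemma}
\begin{proof}
Both VC dimensions are at most $2$ by (L2). Two distinct atoms, or two distinct coatoms in the dual case, are shattered. An online learner can predict with the join of the positive examples seen so far. Each mistake increases the rank of this join, so there are at most $d$ mistakes. Finally, $|\Omega|\le|\ML_j|^2$ and $|\ML_{j+1}|\le2|\ML_j|\,|N(\Omega)|$. By (G4), each doubling increases $\log^*(|\ML_j|+q)$ by $O(1)$.
\end{proof}

\section{Lower bound for proper private learners}\label{sec:lower}

The following lemma is the erasure argument of \cite{ST26}, applied to $\ML$.

\begin{lemma}\label{lem:erase}
Let $A$ be an $(\ep,\delta)$-differentially private algorithm that receives $n$ elements of $\ML$ and outputs a set of at most $2^d$ elements of $\ML$. Suppose $n\le d/(4\ep)$ and $\delta\le1/(32n)$. Draw a uniform flag $F$ and independent uniform indices $i_1,\dots,i_n\in\{1,\dots,d-1\}$. Then the probability that $A(F_{i_1},\dots,F_{i_n})$ contains an element $h$ with $F_1\le h\ne\hat1$ is less than $1/2$.
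\end{lemma}
\begin{proof}
For such an $h$, let $i$ be the largest index with $F_i\le h$. Then $1\le i\le d-1$ and $F_i\le h\wedge F_{i+1}<F_{i+1}$. Comparing ranks gives $h\wedge F_{i+1}=F_i$. Let $E_i$ be the event that this equation holds for some output element.

Fix $i$ and let $k$ be the number of indices equal to $i$. Replace the corresponding entries by $\hat0$. The new dataset is determined by the indices and by the members of the flag other than $F_i$. Given these, $F_i$ is uniform over at least $q$ values, by (L1). So on the new dataset, $E_i$ has conditional probability at most $2^d/q=1/(16d)$. Apply \eqref{eq:group} for each fixed flag and choice of indices, and then average. This gives
\[
\Pr[E_i]\le\frac{\E e^{\ep k}}{16d}+\delta\,\E[ke^{\ep k}].
\]
The variable $k$ is binomial with parameters $n$ and $1/(d-1)$. Hence $\E e^{\ep k}\le e^{2\ep n/(d-1)}\le e$ and $\E[ke^{\ep k}]\le e^2n/(d-1)$. Summing over $i$ gives at most $e/16+e^2/32<1/2$.
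\end{proof}

\begin{theorem}[Proper learning]\label{thm:lower}
Let $A$ be an $(\ep,\delta)$-differentially private algorithm on $n$ labeled examples, where $\delta\le1/(32n)$. Suppose that for every distribution realizable by $\MF_d$, with probability at least $1/2$, the output has error at most $1/4$ and is a Boolean function of at most $2^d$ members of $\MF_d$. Then $n>d/(4\ep)$. In particular, this holds for every proper $(1/4,1/2)$-accurate learner with these privacy parameters.
\end{theorem}
\begin{proof}
Given a dataset as in Lemma \ref{lem:erase}, label an entry $1$ if its rank is at most $d/2$, and $-1$ otherwise. For a fixed flag this is a sample from a distribution realized by $f_{F_{d/2}}$, in which each label has probability at least $1/3$. Run $A$. If its output is a Boolean function of at most $2^d$ concepts, return the lattice elements in the first such representation; otherwise return the empty set. This procedure is $(\ep,\delta)$-differentially private.

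A hypothesis of error at most $1/4$ is not constant on $F_1,\dots,F_{d-1}$. So some $f_h$ in its representation is not constant there either, which implies $F_1\le h\ne\hat1$. Now apply Lemma \ref{lem:erase}.
\end{proof}

\begin{remark}
Suppose a hypothesis agrees with some member of $\MF_d$ on every set of three points. Then the set it accepts contains $\hat0$, is closed downward and is closed under joins, so the hypothesis belongs to $\MF_d$. The lower bound therefore also covers improper learners that output such locally realizable hypotheses, as the general learners of \cite{GGKM21,MY26} do.
\end{remark}

\subsection{Application to sanitization}

\begin{corollary}\label{cor:san}
Every $(1/4,1/2)$-accurate sanitizer for $\MF_d$ on datasets of size $n$ that is $(\ep,\frac1{32n})$-differentially private has $n>d/(4\ep)$.
\end{corollary}
\begin{proof}
Label every entry of the dataset in Lemma \ref{lem:erase} by $1$, run the sanitizer, and return an $h\ne\hat1$ minimizing $\Est(f_h)$. The concept $f_{F_{d-1}}$ has empirical error $0$. When the sanitizer is accurate, $f_h$ therefore has empirical error at most $1/2$. It accepts some $F_i$ with $i\ge1$, so $F_1\le h$.
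\end{proof}

\section{Improper private learner}\label{sec:learner}

This section proves the first part of Theorem \ref{thm:main}.

\begin{theorem}[Improper learning]\label{thm:upper}
For all $\alpha,\beta,\delta\in(0,1)$ and $\ep\in(0,1]$, the class $\MF_d$ has an $(\alpha,\beta)$-accurate, $(\ep,\delta)$-differentially private learner with sample complexity
\[
O\left(\frac{\log d\cdot\log\log d}{\ep\alpha}\left(\log d\cdot\log\frac d\alpha+\log\frac1{\ep\delta\beta}\right)\right).
\]
\end{theorem}

Section \ref{sec:cells} defines the hypotheses. Sections \ref{sec:interior} and \ref{sec:shrink} show how a few examples describe a suitable coset, and Section \ref{sec:window} shows how to find a window. Section \ref{sec:overall} combines these steps.

\subsection{Building block: windows and cells}\label{sec:cells}

Fix a \emph{dyadic interval} $I=[s2^j,(s+1)2^j]\subset[0,d]$, with integers $s\ge0$ and $j\ge1$. Let $c$ be its midpoint. Let $\Omega^I$ and $N^I$ be the alphabet and group used to build $\ML_j$ from two copies $\MA,\MB$ of $\ML_{j-1}$. A \emph{box} is a subset of $\Omega^I$ of the form
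\[
\Omega_a\cap\Omega_b=\{(u,v):a\le u,\ v\le b\},\qquad a\in\MA,\ b\in\MB.
\]

\begin{lemma}\label{lem:box}
Boxes are closed under intersection. Every $D\subset\Omega^I$ lies in a least box $\bx(D)$, and $\bx(D)=\bx(D')$ for some $D'\subset D$ of size at most $4$. A chain of distinct boxes has at most $d+1$ members.
\end{lemma}
\begin{proof}
The boxes of $(a,b)$ and $(a',b')$ intersect in the box of $(a\vee a',b\wedge b')$. To obtain $\bx(D)$, take $a$ to be the meet in $\MA$ of the first coordinates of $D$, and $b$ the join in $\MB$ of the second coordinates. (Thus $\bx(\emptyset)=\emptyset$.) Each is attained by two letters, by Corollary \ref{cor:two}. With this choice of $a$ and $b$, the number $\rk b-\rk a\in[0,d]$ increases strictly along a strictly increasing chain of boxes.
\end{proof}

We now attach to every element $G$ of rank $c$ a point $\pi(G)\in N^I$ and, for every $Y\subset\Omega^I$, a set $\cell(G,Y)$ of elements of rank $c$. The definition descends through the doubling steps.
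\begin{itemize}
\item If $I$ is the entire range of ranks, then $G$ is a point of $N^I$. Put $\pi(G)=G$ and $\cell(G,Y)=GN^I_Y$.
\item Otherwise $I$ lies in one half of the range. Write $G=(e,X)$, and regard $e$ and $I$ as belonging to the corresponding copy of the previous lattice. Put $\pi(G)=\pi(e)$. With $\MC=\cell(e,Y)$ and $\Omega_\MC=\bigcup_{e'\in\MC}\Omega_{e'}$, put
\begin{equation}\label{eq:cell}
\cell(G,Y)=\{(e',X'):e'\in\MC,\ X'\subset XN_{\Omega_\MC}\}.
\end{equation}
Here $\Omega$ and $N$ belong to the outermost doubling step.
\end{itemize}
By induction, $G\in\cell(G,Y)$ and $\cell(G,\emptyset)=\{G\}$.

\begin{defn}[Windows]
Let $F\le F'$ have ranks in $I$, with $\rk F\le c\le\rk F'$. The \emph{$I$-window} with endpoints $F,F'$ is the set of all $G$ of rank $c$ with $F\le G\le F'$.
\end{defn}

Say that a set of lattice elements \emph{touches} $z$ if one of its members is comparable with $z$. The next lemma reduces questions about the cells through a window to questions about cosets of $N^I$.

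\begin{lemma}\label{lem:local}
Let $V$ be an $I$-window.
\begin{enumerate}
\item The map $\pi$ is a bijection from $V$ to a coset of $N^I$ whose letter set is a box.
\item Let $K$ be a $Y$-coset that meets $\pi(V)$. The set $\cell(G,Y)$ is the same for all $G\in V$ with $\pi(G)\in K$. Denote it by $\MC(V,K)$.
\item For every lattice element $z$ there is a family $\MT(V,z)$ of cosets of $N^I$ with the following property. For every coset $K$ that meets $\pi(V)$, the cell $\MC(V,K)$ touches $z$ if and only if $K$ meets every member of $\MT(V,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $I$ is the entire range. If the endpoints are $(a,X)$ and $(b,X')$, then $V=X\cap X'$, which is an $(\Omega_a\cap\Omega_b)$-coset. The cell in part 2 is $K$. A point $\eta$ is comparable with $z=(e_z,X_z)$ exactly when $\eta\in X_z$, so we can take $\MT(V,z)=\{X_z\}$.

Otherwise we may assume by symmetry that $I$ lies in the upper half. The endpoints are $(b,X)\le(b',X')$, with $X\subset X'$. Fix $\eta\in X$, and let $V_0$ be the window in $\MB$ with endpoints $b,b'$. Then
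\[
V=\{(e,\eta N_{\Omega_e}):e\in V_0\}.
\]
Part 1 follows by induction. So does part 2, because the cell in \eqref{eq:cell} is determined by $\MC=\MC(V_0,K)$ and the coset $\eta N_{\Omega_\MC}$.

Let $z=(e_z,X_z)$. For each $e\in\MC$, the $\Omega_e$-cosets inside $\eta N_{\Omega_\MC}$ cover it. Hence $\MC(V,K)$ touches $z$ if and only if $\MC$ touches $e_z$ and $\eta N_{\Omega_\MC}$ meets $X_z$. The first condition is automatic when $e_z\in\MA$. By Corollary \ref{cor:hull}, the second says that $\lambda(\eta,X_z)\subset\Omega_\MC$. The members of $\MC$ lie strictly above the bottom of $\MB$, so a letter $(u,v)$ belongs to $\Omega_\MC$ exactly when $\MC$ touches the atom $v$. Thus there is a set $Z\subset\MB$, independent of $K$, such that $\MC(V,K)$ touches $z$ if and only if $\MC$ touches every member of $Z$. Take $\MT(V,z)=\bigcup_{z'\in Z}\MT(V_0,z')$.
\end{proof}

Fix the families $\MT(V,z)$ once and for all. For a coset $K$ that meets $\pi(V)$, define a hypothesis by
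\[
g_{V,K}(x)=1\quad\Longleftrightarrow\quad x\le G\text{ for some }G\in\MC(V,K).
\]
It rejects every element of rank above $c$. It accepts an element of rank at most $c$ exactly when the cell touches that element. If $W\subset V$ are $I$-windows, then part 2 gives
\begin{equation}\label{eq:same}
g_{W,K}=g_{V,K}\qquad\text{whenever $K$ meets $\pi(W)$}.
\end{equation}

The learner will know a point of $\pi(W)$, but not the letter set of $\pi(W)$. The following lemma shows that the missing information has few possible effects on a hull.

\begin{lemma}\label{lem:few}
Fix $\eta\in N^I$ and a family $\MT$ of cosets. Call a box $R$ \emph{separated} if $\MT\cup\{\eta N^I_R\}$ has no common point, and then let $M(R)$ be its hull. There is a set $\MP(\eta,\MT)$ of at most $d+1$ pairs which, for every separated $R$, contains a pair $(M(R),\gamma)$ with $\gamma\in M(R)\cap\eta N^I_R$.
\end{lemma}
\begin{proof}
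Let $R,R'$ be separated. Then $R\cap R'$ is separated too. We claim that
\begin{equation}\label{eq:two}
M(R\cap R')\in\{M(R),M(R')\}.
\end{equation}
Write $Q=\eta N^I_R$, $Q'=\eta N^I_{R'}$, $M=M(R)$ and $M'=M(R')$.

First, $M$ meets $Q'$ or $M'$ meets $Q$. If $M$ meets $M'$, this is (G3) for the cycle $M,Q,Q',M'$. Suppose that $M$ and $M'$ are disjoint. Any two members of $\MT$ form a cycle of length $4$ with them, and therefore meet. By (G2), $X=\bigcap\MT$ is a coset that meets $M$ and $M'$. It is disjoint from $Q$ and $Q'$, since the boxes are separated. Now apply (G3) to the cycle $X,M,Q,Q',M'$.

Say that $M$ meets $Q'$. By (G2) it meets $Q\cap Q'$, so $M(R\cap R')\subset M$. Conversely, $M(R\cap R')$ meets $Q$ and all members of $\MT$, so it contains $M$. This proves \eqref{eq:two}.

For each value $M$, let $R_M$ be the intersection of all separated boxes with that value. By \eqref{eq:two}, $M(R_M)=M$. For two values $M,M'$, the box $R_M\cap R_{M'}$ has one of these values, so it equals $R_M$ or $R_{M'}$. The boxes $R_M$ thus form a chain, and there are at most $d+1$ of them. Pair each $M$ with the first point of $M\cap\eta N^I_{R_M}$.
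\end{proof}

\subsection{Building block: lists of interior points}\label{sec:interior}

Let $u_0=1$ and $u_k=2^{u_{k-1}}$, and write $U_k=\{0,\dots,u_k-1\}$.

\begin{lemma}\label{lem:interior}
For every $k\ge0$ there is a map $\Pts_k$ from $k$-tuples of points of $U_k$ to subsets of $U_k$ of size less than $2^{k+1}$, with the following property. Let $p>0$, and let $\nu$ be a finite measure on $U_k$ of total mass greater than $2kp$. Then there are a point $t^\star$ between the least and greatest points of the support of $\nu$, and sets $E_1,\dots,E_k$ of mass at least $p$, such that $t^\star\in\Pts_k(t_1,\dots,t_k)$ whenever $t_i\in E_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $\Pts_0=\{0\}$. For $k\ge1$, view $U_k$ as the leaves, in order, of a binary tree of depth $u_{k-1}$. For $i\ge2$, let $s_i\in U_{k-1}$ be the depth of the lowest common ancestor of $t_1$ and $t_i$, or $0$ if $t_i=t_1$. The set $\Pts_k(t_1,\dots,t_k)$ consists of $t_1$ and, for each $s\in\Pts_{k-1}(s_2,\dots,s_k)$, the first and last leaves below the ancestor of $t_1$ at depth $s+1$. The size bound follows by induction.

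If some leaf has mass at least $p$, let it be $t^\star$ and let every $E_i$ be $\{t^\star\}$. Otherwise let $v$ be a deepest node whose leaves have total mass at least $p$, and let $E_1$ be this set of leaves. The node $v$ is not a leaf, and $\nu(E_1)<2p$. For $t\notin E_1$, let $s(t)$ be the depth of the lowest common ancestor of $t$ and $v$. It is also the depth of the lowest common ancestor of $t$ and any $t_1\in E_1$.

Restrict $\nu$ to the complement of $E_1$ and push it forward under $s$. The result has mass greater than $2(k-1)p$. Induction gives a depth $s^\star$ and $k-1$ sets, whose preimages we take as $E_2,\dots,E_k$. The ancestor of $v$ at depth $s^\star+1$, possibly $v$ itself, has a support point below it. It also misses a support point, namely any one with $s(t)\le s^\star$. Its first or last leaf lies between these two points, and we take that leaf as $t^\star$.
\end{proof}

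Fix $\kappa\ge2$ with $u_\kappa>|\Omega^I|$ for all $I$. By Lemma \ref{lem:dims}, we can take $\kappa=O(\log d)$.

\subsection{Building block: shrinking a coset}\label{sec:shrink}

In this subsection we fix $I$ and write $N=N^I$ and $\Omega=\Omega^I=\{\omega_1,\dots,\omega_u\}$. Put $\Omega_{\le t}=\{\omega_i:i\le t\}$ and $\Omega_{>t}=\Omega\setminus\Omega_{\le t}$. For cosets $M,M'$, let $D(M,M')$ be the letter set of the least coset containing $M\cup M'$.

Given pairs $(M_i,\gamma_i)$ for $0\le i\le\kappa+8$, each consisting of a coset and a point, we form a list $\Cos((M_i,\gamma_i)_i)$ as follows.
\begin{enumerate}
\item For each $l\in\{1,2,3,4\}$ choose a box of the form $\bx(D(M_{2l-1},M_{2l})\cap\Omega_{\le s})$, where $0\le s\le u$. Let $R$ be the least box containing these four. Perform the next two steps for every such choice.
\item Include the one-point coset consisting of the first point of $\gamma_0N_R$.
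\item For $1\le i\le\kappa$, let $t_i$ be the least $t\le u$ with $M_{8+i}\not\subset\gamma_0N_{R\cup\Omega_{>t}}$, or $0$ if there is none. Include $\gamma_0N_{R\cup\Omega_{>t}}$ for every $t\in\Pts_\kappa(t_1,\dots,t_\kappa)$.
\end{enumerate}
For each $l$ the available boxes form a chain. So the list has at most $(d+1)^42^{\kappa+1}$ members.

\begin{lemma}\label{lem:shrink}
Let $Q$ be a coset whose letter set $R_Q$ is a box. Let $\mu$ be a finite measure on a finite set $\MZ$, with $\mu(\MZ)>\alpha>0$. For each $z\in\MZ$, let $M_z$ be a coset that meets $Q$ and has more than one point. Define the weight of a coset $K$ by $\wt(K)=\mu\{z:M_z\subset K\}$.

Then there are a coset $K^\star$ that meets $Q$ and has weight at most $\alpha$, and sets $E_0,\dots,E_{\kappa+8}\subset\MZ$ of mass at least $\alpha/(4\kappa)$, such that
\[
K^\star\in\Cos\big((M_{z_i},\gamma_i)_i\big)\qquad\text{whenever }z_i\in E_i\text{ and }\gamma_i\in M_{z_i}\cap Q\text{ for all }i.
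\]
\end{lemma}
\begin{proof}
We define boxes $R_t\subset R_Q$ and $(R_t\cup\Omega_{>t})$-cosets $K_t$ that meet $Q$. Start with $R_0=\emptyset$ and $K_0=N$. At step $t$, change nothing if $\omega_t\in R_{t-1}$. Otherwise split $K_{t-1}$ into $(R_{t-1}\cup\Omega_{>t})$-cosets, which we call \emph{pieces}, and proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\omega_t\notin R_Q$, the letter set of $K_{t-1}\cap Q$ is contained in $R_{t-1}\cup\Omega_{>t}$. So $K_{t-1}\cap Q$ lies in one piece. Let $K_t$ be that piece, and let $R_t=R_{t-1}$.
\item If $\omega_t\in R_Q$ and some piece has weight at least $\alpha/4$, let $K_t$ be such a piece, and let $R_t=R_{t-1}$. The piece meets $Q$ because it contains some $M_z$.
\item Otherwise we \emph{keep} $\omega_t$. Put $R_t=\bx(R_{t-1}\cup\{\omega_t\})\subset R_Q$, and let $K_t$ be the $(R_t\cup\Omega_{>t})$-coset containing $K_{t-1}$.
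\end{enumerate}
Stop at the first time $T$ with $\wt(K_T)<\alpha/2$, or at $T=u$ if there is no such time. Put $R=R_T$. Any set $E_i$ not specified below is taken to be $\MZ$.

\emph{Recovering $R$.} The box $R$ is the least box containing the kept letters. By Lemma \ref{lem:box}, it is the least box containing some set of at most four of them. Let $\omega_s$ be the $l$th letter of this set. The elements $z$ with $M_z\subset K_{s-1}$ have mass at least $\alpha/2$. Group them by the piece at step $s$ that contains $M_z$, with one extra group for those $M_z$ that lie in no piece.

If the extra group has mass at least $\alpha/8$, let both $E_{2l-1}$ and $E_{2l}$ be that group. Otherwise every group has mass less than $\alpha/4$. Add groups to $E_{2l-1}$ until its mass reaches $\alpha/8$, and put the rest in $E_{2l}$. The first set has mass less than $3\alpha/8$, so the second has mass at least $\alpha/8$.

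In both cases, for $z\in E_{2l-1}$ and $z'\in E_{2l}$ the union $M_z\cup M_{z'}$ lies in $K_{s-1}$ but in no piece. Hence
\[
\omega_s\in D(M_z,M_{z'})\subset R_{s-1}\cup\{\omega_s\}\cup\Omega_{>s}.
\]
The box $\bx(D(M_z,M_{z'})\cap\Omega_{\le s})$ therefore contains $\omega_s$ and is contained in $R$. With these choices, and with $s=0$ for unused values of $l$, step 1 of the list produces $R$.

\emph{Case 1: $\wt(K_T)\ge\alpha/2$.} Then $T=u$, so $K_T$ is an $R$-coset. It meets $Q$ and $R\subset R_Q$, so $K_T\subset Q$. Let $K^\star$ consist of the first point of $K_T$. Its weight is $0$, because no $M_z$ is a single point. Put $E_0=\{z:M_z\subset K_T\}$. Then $\gamma_0N_R=K_T$, and step 2 lists $K^\star$.

\emph{Case 2: $\wt(K_T)<\alpha/2$.} Step $T$ has type (i) or (ii). Put $E_0=\{z:M_z\subset K_{T-1}\}$ for type (i), and $E_0=\{z:M_z\subset K_T\}$ for type (ii). Either way, $\mu(E_0)\ge\alpha/4$ and $M_z\cap Q\subset K_T$ for $z\in E_0$. Thus $\gamma_0\in K_T$.

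For $0\le t\le T$, let $K'_t$ be the $(R\cup\Omega_{>t})$-coset containing $K_T$. It meets $Q$ and equals $\gamma_0N_{R\cup\Omega_{>t}}$. These cosets decrease from $N$ to $K_T$. Let $T_1\ge1$ be the least $t$ with $\wt(K'_t)\le\alpha$. Call the least $t$ with $M_z\not\subset K'_t$ the \emph{exit time} of $z$. The elements with exit time in $[T_1,T]$ have mass
\[
\wt(K'_{T_1-1})-\wt(K'_T)>\alpha/2.
\]
Apply Lemma \ref{lem:interior}, with $k=\kappa$ and $p=\alpha/(4\kappa)$, to the measure that their exit times induce on $[T_1,T]\subset U_\kappa$. It gives $t^\star\in[T_1,T]$ and $\kappa$ sets of times. Let $E_9,\dots,E_{\kappa+8}$ be the corresponding sets of elements, and put $K^\star=K'_{t^\star}$. This coset has weight at most $\alpha$. The numbers $t_i$ in step 3 are the exit times of the $z_{8+i}$, so that step lists $K^\star$.
\end{proof}

\subsection{Building block: finding a window}\label{sec:window}

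For a sample $S$, let $\MJ(S)$ be the set of joins of at most two of its points, including $\hat0$. For a distribution $P$ realized by $f_h$, call an element $F$ \emph{$\alpha$-good} if $F\le h$ and $\err_P(f_F)\le\alpha$.

\begin{lemma}\label{lem:window}
Let $P$ be realized by $f_h$, and let $S\sim P^n$ with $n\ge400(2J+2)/\alpha$. At least one of the following holds.
\begin{enumerate}
\item There is an $\alpha$-good element that belongs to $\MJ(S)$ with probability at least $0.99$.
\item There are a dyadic interval $I$ and an $I$-window $W$ with $\alpha$-good endpoints such that, with probability at least $0.96$, there are $I$-windows $V'\subset W\subset V$, where $V'$ and $V$ have their endpoints in $\MJ(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F\in\ML$, let $F_S$ be the join of the sample points below $F$. Then $F_S\le F$, and $F_S\in\MJ(S)$ by Corollary \ref{cor:two}. Among any $n+1$ points, consider those below $F$. By the same corollary, at most two of them fail to be below the join of the others. For a fresh point $x$, exchangeability gives
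\[
\Pr[x\le F,\ x\not\le F_S]\le\frac2{n+1}.
\]
Call $x\le F$ \emph{typical} if $\Pr_S[x\not\le F_S]\le1/200$, and let $F^\downarrow$ be the join of all typical elements. By Markov's inequality, the points below $F$ but not below $F^\downarrow$ have probability at most $400/n$. Since $F^\downarrow$ is the join of at most two typical elements,
\begin{equation}\label{eq:sandwich}
\Pr_S[F^\downarrow\le F_S\le F]\ge0.99.
\end{equation}

Put $H_0=h$ and $H_{i+1}=H_i^\downarrow$ for $0\le i<2J+2$. All $2J+3$ of these elements are $\alpha$-good. If two consecutive ones are equal, \eqref{eq:sandwich} gives the first alternative. So assume that their ranks are distinct.

Some dyadic interval contains at least three of these ranks in each of its two closed halves. To find it, start with $[0,d]$, and maintain an interval of length $2^j$ that contains at least $2j+3$ of the ranks. If one closed half contains at most two, the other contains at least $2(j-1)+3$, and we pass to it. This cannot continue to $j=0$, since an interval of length $1$ contains only two integers.

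Let $I$ be the resulting interval. Among the $H_i$ with rank in $I$, let $G_1<G_2<G_3$ be the three lowest and $G_4<G_5<G_6$ the three highest. Then $\rk G_3\le c\le\rk G_4$, so $G_3\le G_4$. Let $W$ have endpoints $G_2,G_5$. By four applications of \eqref{eq:sandwich}, with probability at least $0.96$ the set $\MJ(S)$ contains elements $F_1,\dots,F_4$ with
\[
G_1\le F_1\le G_2\le F_2\le G_3\le G_4\le F_3\le G_5\le F_4\le G_6.
\]
Let $V'$ have endpoints $F_2,F_3$, and let $V$ have endpoints $F_1,F_4$.
\end{proof}

\subsection{Overall algorithm}\label{sec:overall}

\begin{algo}[$\Cand$]
The input is a sample $S$, and the output is a set of hypotheses.
\begin{enumerate}
\item Include $f_F$ for every $F\in\MJ(S)$.
\item For every dyadic interval $I$ and every pair $V',V$ of $I$-windows with endpoints in $\MJ(S)$:
\begin{enumerate}
\item Include $g_{V,N^I}$.
\item Let $\eta$ be the first point of $\pi(V')$. Let $\MP$ be the union of the sets $\MP(\eta,\MT(V,z))$ of Lemma \ref{lem:few}, over all sample points $z$.
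\item For every $(\kappa+9)$-tuple of members of $\MP$, compute its list $\Cos$. Include $g_{V,K}$ for every $K$ in this list that meets $\pi(V)$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:list}
For $\alpha\in(0,1)$, put
\[
n_0=\left\lceil\frac{400(2J+2)+4\kappa\ln(100(\kappa+9))}\alpha\right\rceil=O\left(\frac{\log d\cdot\log\log d}\alpha\right).
\]
On every sample of size $n_0$, $\Cand$ outputs at most $\ell$ hypotheses, where $\log\ell=O(\log d\cdot\log(d/\alpha))$. For every realizable $P$ there is a hypothesis $g^\star$ such that $\err_P(g^\star)\le2\alpha$ and
\[
\Pr_{S\sim P^{n_0}}[g^\star\in\Cand(S)]\ge0.95.
\]
\end{lemma}
\begin{proof}
There are fewer than $d$ dyadic intervals, and at most $(n_0+1)^8$ choices of endpoints. Each set $\MP$ has size at most $n_0(d+1)$, and each tuple contributes at most $(d+1)^42^{\kappa+1}$ hypotheses. Hence $\log\ell=O(\kappa\log(n_0d))$, as claimed.

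Let $P$ be realized by $f_h$, and apply Lemma \ref{lem:window}. Under its first alternative, step 1 suffices. Otherwise fix $I$ and $W$ as in the second alternative, and put $Q=\pi(W)$. These objects do not depend on $S$. Let $\MZ$ be the set of elements $z\not\le h$ of rank at most $c$, and let $\mu$ be the restriction to $\MZ$ of the marginal of $P$.

Fix $z\in\MZ$ and any $I$-window $V\supset W$. By Lemma \ref{lem:local} and \eqref{eq:same}, for every coset $K$ that meets $Q$,
\[
g_{W,K}(z)=1\quad\Longleftrightarrow\quad K\text{ meets every member of }\MT(V,z).
\]
If $K$ is a single point of $Q$, then $g_{W,K}=f_G$ for some $G\in W$. This concept rejects $z$, since $G\le h$. Hence $\MT(V,z)\cup\{Q\}$ has no common point. Let $M_z$ be its hull, which meets $Q$ and has more than one point. For cosets $K$ that meet $Q$, we obtain
\begin{equation}\label{eq:accept}
g_{W,K}(z)=1\quad\Longleftrightarrow\quad M_z\subset K.
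\end{equation}
In particular, $M_z$ is the least coset $K$ that meets $Q$ and has $g_{W,K}(z)=1$. So $M_z$ does not depend on the choice of $V$.

If $K$ meets $Q$, the cell $\MC(W,K)$ contains a member of $W$. Thus $g_{W,K}$ accepts everything below the lower endpoint of $W$, and its false negatives have probability at most $\alpha$. By \eqref{eq:accept}, its false positives have probability $\wt(K)=\mu\{z:M_z\subset K\}$.

If $\mu(\MZ)\le\alpha$, take $g^\star=g_{W,N^I}$. By \eqref{eq:same}, step 2(a) includes it with probability at least $0.96$. Otherwise apply Lemma \ref{lem:shrink} and take $g^\star=g_{W,K^\star}$, which has error at most $2\alpha$. The probability that $S$ misses one of $E_0,\dots,E_{\kappa+8}$ is at most $(\kappa+9)e^{-n_0\alpha/(4\kappa)}\le0.01$. So with probability at least $0.95$, the sample contains points $z_i\in E_i$ and supplies windows $V'\subset W\subset V$.

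Consider step 2 for these windows. We have $\eta\in\pi(V')\subset Q$, so $Q=\eta N^I_{R_Q}$, where the letter set $R_Q$ is a box. By Lemma \ref{lem:few}, for each $i$ the set $\MP$ contains a pair $(M_{z_i},\gamma_i)$ with $\gamma_i\in M_{z_i}\cap Q$. By Lemma \ref{lem:shrink}, the list of this tuple contains $K^\star$. Step 2(c) therefore includes $g_{V,K^\star}$, which equals $g^\star$ by \eqref{eq:same}.
\end{proof}

\begin{algo}[$\Learn$]
The parameters are $\alpha,\beta,\ep,\delta$. Take $n_0$ and $\ell$ from Lemma \ref{lem:list}, and put $m=\lceil\frac C\ep\log\frac{2\ell}{\ep\delta\beta}\rceil$ for a sufficiently large absolute constant $C$.
\begin{enumerate}
\item Split a dataset of size $mn_0$ into blocks $S_1,\dots,S_m$ of size $n_0$.
\item For each $i$, let $\mathcal G_i=\{g\in\Cand(S_i):\err_{S_i}(g)\le4\alpha\}$.
\item Apply Proposition \ref{prop:select} to $\mathcal G_1,\dots,\mathcal G_m$ with parameters $\ep,\delta,\beta/3$, and return the result.
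\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
On every input, each $\mathcal G_i$ has size at most $\ell$, and changing one example changes at most one $\mathcal G_i$. So $\Learn$ is $(\ep,\delta)$-differentially private.

Let $P$ be realizable, and take $g^\star$ from Lemma \ref{lem:list}. Note that $\alpha n_0\ge400$. By a Chernoff bound, $\err_{S_i}(g^\star)>4\alpha$ has probability at most $e^{-2\alpha n_0/3}<0.01$. Thus the events $g^\star\in\mathcal G_i$ are independent, and each has probability at least $0.94$. Except with probability $\beta/3$, at least $0.8m$ of them occur. By the choice of $m$, the additive error of sparse selection is at most $0.2m$, except with probability $\beta/3$. When both bounds hold, the output belongs to at least $0.6m$ of the sets $\mathcal G_i$.

It remains to show that no inaccurate hypothesis has such a large count. A fixed $g$ with $\err_P(g)>8\alpha$ has empirical error at most $4\alpha$ on a fresh block with probability at most $e^{-\alpha n_0}\le2^{-100}$. Condition on $S_i$ and fix such a $g$ in $\mathcal G_i$. The other blocks remain independent. The probability that $g$ passes the test on at least $0.6m-1\ge m/2$ of them is at most $2^m2^{-50m}$. A union bound over $i$ and $g$ gives $m\ell2^{-49m}\le\beta/3$.

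Hence the output has error at most $8\alpha$ with probability at least $1-\beta$. Run the algorithm with $\alpha/8$ in place of $\alpha$. The sample size $mn_0$ satisfies the stated bound.
\end{proof}

Theorem \ref{thm:main} follows from Lemma \ref{lem:dims} and Theorems \ref{thm:lower} and \ref{thm:upper}. Adding Corollary \ref{cor:san} gives Corollary \ref{cor:main}.

\section{Conclusions}\label{sec:conclusion}

Under approximate differential privacy, improper learning, proper learning and sanitization are possible for the same classes. We have shown that the first task can take exponentially fewer samples than the other two, even when the VC dimension and its dual are both $2$. Three questions remain.

\begin{enumerate}
\item \textbf{The largest possible gap.} Fix constant accuracy and the usual privacy parameters. If a class has an improper private learner using $n$ samples, then \cite{ALMM19} bounds its Littlestone dimension, and hence by \cite{GGKM21} its proper sample complexity, by a tower of height $O(n)$. Theorem \ref{thm:main} shows that $2^{n^{1/3-o(1)}}$ samples can be necessary. Do $2^{\mathrm{poly}(n)}$ always suffice?
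\item \textbf{Smaller classes.} Each doubling step of our construction exponentiates the size of the lattice. Is a superpolynomial gap possible for classes whose size is at most a tower of fixed height in their proper sample complexity?
\item \textbf{The improper sample complexity of $\MF_d$.} We have not optimized the exponent $3$. Can $\MF_d$ be learned privately from $\tilde O(\log d)$ samples?
\end{enumerate}

\end{document}
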